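# A Short Proof of the Error Bounds for Group Forward–Backward Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peng, Zheng and Huang stated bounds on the estimation, objective and selection errors of Group Forward–Backward Orthogonal Matching Pursuit (Group-FoBa-OMP). We obtain these bounds from one two-sided estimate of the squared error. The argument (1) needs no preliminary comparison of the objective values of the output and the target; (2) improves the numerical constants; and (3) allows groups of unequal sizes. One inequality in the published statement carries an extra factor of the group size and is false as printed. We give a counterexample and prove the inequality without that factor.

**Keywords:** group sparsity; forward–backward greedy algorithm; restricted strong convexity; support recovery

**MSC:** 41A65; 90C25; 94A12

## 1. Introduction

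In group feature selection, the coordinates of $\beta\in\mathbb R^d$ are partitioned into groups, and a smooth convex loss $Q$ is to be minimized using few of them:

$$\min_\beta Q(\beta)\qquad\text{s.t.}\quad \|\beta\|_{2,0}\le \bar k. \tag{1}$$

Here $\|\beta\|_{2,0}$ counts the nonzero groups. The problem is hard in general, so one asks how close a greedy method comes to its solution.

Orthogonal Matching Pursuit [1] and its group version [2] only add features. Zhang [3] analyzed a forward–backward method (FoBa) for least squares, which can also delete them. Jalali, Johnson and Ravikumar [4] extended it to general losses. Liu, Fujimaki and Ye [5] studied a version that selects by gradients, and bounded its errors by the number of weak coefficients that it misses. Qian et al. [6] treated groups. Theorem 1 of Peng, Zheng and Huang [7], which is the subject of this paper, is a group counterpart of the bounds in [5].

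The proof in [7] works with objective values. It first shows that the output is no better than the target. It then turns this into a distance bound, from which it counts missed and false features separately. We work with gradients instead. The gradients at the output and at the target both vanish on the common support, so their difference is controlled by the numbers of missed and false groups. The same two numbers bound the distance from below. Comparing the bounds gives one linear inequality, and the theorem follows from it.

The contributions are as follows: (1) We give this proof in full, using no outside result. (2) We obtain smaller constants and a statement for arbitrary group sizes. (3) We show by examples that each departure from the wording of [7] is necessary. In particular, the first inequality in Equation (7) of [7] is false for large groups, so we prove a corrected version of it.

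## 2. Materials and Methods

### 2.1. Algorithm

The norm $\|\cdot\|$ is Euclidean, and $v_S$ is the vector $v$ with its entries outside $S$ set to zero. The letter $G$ denotes a group, $|G_0|$ is the largest group size, and $\|v\|_{2,\infty}=\max_G\|v_G\|$. If $S$ is a union of groups, $|S|_G$ is the number of groups in it. We write $\hat\beta(S)$ for a minimizer of $Q$ among vectors supported in $S$, which the algorithm presupposes to exist. It satisfies

$$\nabla Q(\hat\beta(S))_S=0. \tag{2}$$

As in [5,7], the restricted strong convexity constants $\rho_\pm(s)>0$ satisfy

$$\frac{\rho_-(s)}2\|t\|^2\le Q(x+t)-Q(x)-\langle\nabla Q(x),t\rangle\le\frac{\rho_+(s)}2\|t\|^2\qquad\text{for }\|t\|_0\le s. \tag{3}$$

**Algorithm 1** (Group-FoBa-OMP [7]). Given $\epsilon>0$, start with $F=\emptyset$, $\beta=0$ and $k=0$. While $\|\nabla Q(\beta)\|_{2,\infty}\ge\epsilon$, do the following.

- *Forward step.* Add to $F$ a group $G$ outside $F$ that maximizes $\|\nabla Q(\beta)_G\|$. Set $\beta=\hat\beta(F)$, increase $k$ by one, and store the resulting decrease of $Q$ as $\delta^{(k)}$.
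- *Backward steps.* While some group $G\subseteq F$ has $Q(\beta-\beta_G)-Q(\beta)<\delta^{(k)}/2$, remove from $F$ a group minimizing the left side, set $\beta=\hat\beta(F)$, and decrease $k$ by one.

The output is the final pair $(\beta,F)$.

### 2.2. Theoretical Results

The target is $\beta^*=\hat\beta(F^*)$, where $F^*$ is any union of groups. Every solution of (1) has this form.

**Theorem 1.** *Let $(\beta,F)$ be the output of Algorithm 1, and let $s\ge\|\beta-\beta^*\|_0$ be a positive integer. Put $\rho=\rho_-(s)$, $L=\rho_+(|G_0|)$ and $c=\rho^2/(8L^2)$, and suppose that*

$$\epsilon>\frac{2\sqrt2\,L}{\rho}\|\nabla Q(\beta^*)\|_{2,\infty},\qquad\text{that is,}\qquad\|\nabla Q(\beta^*)\|_{2,\infty}^2<c\,\epsilon^2. \tag{4}$$

*For a coordinate $j$ in the group $G$, put $\mu_j=|G|^{-1/2}$, and call $j$ weak if $|\beta_j^*|<2\sqrt2\,\mu_j\epsilon/\rho$. Let*

$$a=|F^*-F|_G,\qquad b=|F-F^*|_G,\qquad \Delta=\sum_{j\in F^*-F,\ j\text{ weak}}\mu_j^2 .$$

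*Then*

$$\|\beta-\beta^*\|^2\le\frac43\,\frac{\epsilon^2}{\rho^2}\,\Delta, \tag{5}$$

$$Q(\beta)-Q(\beta^*)\le\frac47\,\frac{\epsilon^2}{\rho}\,\Delta, \tag{6}$$

$$3cb\le\Delta\le a\le\frac87\,\Delta. \tag{7}$$

The proof uses one lemma, which says that every retained group is large. It is the usual consequence of the backward test [3–5,7], stated for a single group.

**Lemma 1.** *Every group $G\subseteq F$ of the output satisfies $\|\beta_G\|^2\ge\epsilon^2/(2L^2)$.*

**Proof.** Consider a forward step from a point $x$. By (2) and the loop condition, the block $w$ of $\nabla Q(x)$ on the added group has $\|w\|\ge\epsilon$. The refitted vector is at least as good as $x-w/L$, so by (3) the step lowers $Q$ by at least $\epsilon^2/(2L)$. This bounds every stored value $\delta^{(k)}$ from below. At the output, $G$ has survived the backward test and $\nabla Q(\beta)_G=0$. Hence (3) gives

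$$\frac{\epsilon^2}{2L}\le\delta^{(k)}\le2\big(Q(\beta-\beta_G)-Q(\beta)\big)\le L\|\beta_G\|^2.\qquad\square$$

**Proof of Theorem 1.** Let $U=F\cup F^*$ and

$$h=\frac\rho\epsilon(\beta-\beta^*),\qquad r=\frac1\epsilon\big(\nabla Q(\beta)-\nabla Q(\beta^*)\big)_U .$$

Apply the lower bound in (3) from $\beta$ to $\beta^*$ and from $\beta^*$ to $\beta$, and add. This gives $\|h\|^2\le\langle r,h\rangle$, so $\|h\|\le\|r\|$. Now split $U$ into three parts and use (2) on each.

- On $F\cap F^*$, both gradients vanish, so $r=0$.
- On $F^*-F$, both $\beta$ and $\nabla Q(\beta^*)$ vanish. Each group has $\|r_G\|^2\le1$ by the stopping rule. Each coordinate that is not weak has $h_j^2\ge8\mu_j^2$.
- On $F-F^*$, both $\beta^*$ and $\nabla Q(\beta)$ vanish. Each group has $\|r_G\|^2\le c$ by (4), and $\|h_G\|^2\ge4c$ by Lemma 1.

The weights $\mu_j^2$ sum to $a$ over $F^*-F$. Therefore $\Delta\le a$ and

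$$\boxed{\,8(a-\Delta)+4cb\ \le\ \|h\|^2\ \le\ \|r\|^2\ \le\ a+cb.\,} \tag{8}$$

The two ends give $7a+3cb\le8\Delta$, which together with $\Delta\le a$ is (7). Next, $3\|h\|^2\le3a+3cb\le8\Delta-4a\le4\Delta$, which is (5). Finally, (3) and the stopping rule give

$$Q(\beta)-Q(\beta^*)\le\langle\nabla Q(\beta)_U,\beta-\beta^*\rangle-\frac\rho2\|\beta-\beta^*\|^2\le\frac{\|\nabla Q(\beta)_U\|^2}{2\rho}\le\frac{\epsilon^2a}{2\rho},$$

and $a\le8\Delta/7$ yields (6). $\square$

**Remark 1.** The algorithm does terminate. The quantity $Q(\beta)+\frac12\sum_{i=1}^k\delta^{(i)}$ drops by at least $\epsilon^2/(4L)$ in each forward step and does not rise in a backward step. It is bounded below because there are finitely many sets $F$.

### 2.3. The Benefit of the Two-Sided Estimate

#### 2.3.1. Comparison with the Published Statement

Theorem 1 of [7] assumes (4), with $\epsilon$ written as $\epsilon_G$ and the target written as both $\bar\beta$ and $\beta^*$. It also relies on three conventions that its wording leaves out.

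1. All groups have size $|G_0|$, and $F^*$ is a union of groups. The identity $|G_0||F-F^*|_G=|F-F^*|$ in its Equation (7) uses this.
2. The integer $s$ is at least $\|\beta-\beta^*\|_0$. Its Equations (8) and (21) use this.
3. The iterate is the final one. Its Equation (22) uses the stopping rule.

Section 3.2 shows that the statement fails without any one of them. Under these conventions, put $\mu=|G_0|^{-1/2}$. Our weak coordinates in $F^*-F$ are then exactly those counted by $\bar\triangle$ in [7], and

$$\Delta=\mu^2\bar\triangle,\qquad a=\mu^2|F^*-F|,\qquad b=\mu^2|F-F^*|.$$

The conclusions compare as follows.

| Quantity | Bound printed in [7] | Bound from Theorem 1 |
|---|---|---|
| $\Vert\beta-\beta^*\Vert^2$ | $\le8\,\mu^2\epsilon^2\bar\triangle/\rho^2$ | $\le\frac43\,\mu^2\epsilon^2\bar\triangle/\rho^2$ |
| $Q(\beta)-Q(\beta^*)$ | $\le\mu^2\epsilon^2\bar\triangle/\rho$ | $\le\frac47\,\mu^2\epsilon^2\bar\triangle/\rho$ |
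| $\vert F^*-F\vert$ | $\le2\bar\triangle$ | $\le\frac87\bar\triangle$ |
| $\vert F^*-F\vert$ | $\ge\vert G_0\vert\,c\,\vert F-F^*\vert$ | $\ge3c\,\vert F-F^*\vert$ |

Theorem 1 improves the first three rows. In the last row, the printed factor $|G_0|=\mu^{-2}$ is wrong, as Section 3.1 shows. It enters in Equation (28) of [7], where a lemma that counts groups is applied to a count of coordinates. With that step repaired, the argument of [7] gives $c|F-F^*|\le|F^*-F|$, which Theorem 1 improves by a factor of three.

**Remark 2.** The last row is true as printed when $|G_0|\le8$. Let $u=\|h_{F^*-F}\|$ and $v=\|h_{F-F^*}\|$, so that $v^2\ge4cb$. From $\|h\|^2\le\langle r,h\rangle$ we get

$$u^2+v^2\le\sqrt a\,u+\sqrt{cb}\,v\le\sqrt a\,u+v^2/2.$$

Hence $2cb\le v^2/2\le\sqrt a\,u-u^2\le a/4$, that is, $8cb\le a$.

#### 2.3.2. Comparison with Earlier Proofs

The closest earlier result is the gradient FoBa theorem of [5]. For singleton groups, the bounds of [7] are exactly the bounds of [5]. Qian et al. [6] state group bounds up to constant factors, in terms of weak groups. Jalali et al. [4] compare the output with the true parameter and charge the noise to all of $F\cup F^*$, so their stopping threshold grows with the sparsity. The papers [4–6] also bound the size of the output in advance. That separate result is not claimed in [7] or here.

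The ingredients of our proof are known. Counting the large missed coefficients goes back to Zhang [3], and separate counts of missed and false features appear in [4,7]. Comparing sparse vectors through their first-order conditions is standard for nonconvex penalties [8,9] and for hard thresholding [10]. Our contribution is to combine these in (8), which removes the following steps from the proof in [7].

- **The comparison $Q(\beta)\ge Q(\beta^*)$.** This is Lemma 1 of [7], and the distance and support bounds there rest on it. We neither prove nor use it.
- **The averaging over false groups.** Lemma 3 of [7] sums the deletion costs and compares the sum with their minimum. We only read the backward test for one group.
- **The norm conversions.** The proof in [7] passes from $\ell_{2,\infty}$ through $\ell_1$ to $\ell_2$ three times. We add squared Euclidean norms over disjoint blocks.
- **The separate counts.** The chains of estimates for the distance, the missed features and the false features are all replaced by (8).

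The objective comparison is not implicit in (8), which still works where the proof of that comparison breaks down. Suppose that (4) is weakened to $\|\nabla Q(\beta^*)\|_{2,\infty}^2\le3c\epsilon^2$. The coefficient that must be nonnegative in Equation (11) of [7] can then equal $(1-\sqrt3)\rho/2<0$. In (8), the right end just becomes $a+3cb$. This gives $7a+cb\le8\Delta$, and hence

$$cb\le\Delta\le a\le\tfrac87\Delta,\qquad\|h\|^2\le24\Delta-20a\le4\Delta,$$

with (6) unchanged. So the corrected bounds of [7] hold for a threshold smaller by a factor of $\sqrt3$.

## 3. Results

This section gives the counterexamples cited above. They play no part in the proof of Theorem 1. Each uses

$$Q(x)=\tfrac12(x-\beta^*)^TH(x-\beta^*)$$

with $H$ positive definite. This is the least squares loss $\|y-Xx\|^2$ with $X=(H/2)^{1/2}$, $y=X\beta^*$ and $n=d$ observations. The target is the global minimizer, so (4) holds for every $\epsilon>0$.

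### 3.1. The Extra Factor of the Group Size

Take two groups of size $g$, let $e=g^{-1/2}(1,\dots,1)\in\mathbb R^g$, and set

$$H=\begin{pmatrix}2I_g&3I_g\\3I_g&10I_g\end{pmatrix},\qquad\beta^*=(e,0),\qquad\epsilon=2,\qquad s=2g.$$

The eigenvalues of $H$ are $1$ and $11$, so we may take $\rho=1$, $L=11$ and $c=1/968$.

Since $\nabla Q(0)=-(2e,3e)$, the algorithm selects the second group and moves to $\beta=(0,0.3e)$. Deleting this group would cost $\delta^{(1)}$, so it is kept. Now $\nabla Q(\beta)=(-1.1e,0)$, and the algorithm stops with $|F-F^*|=|F^*-F|=g$.

The printed inequality reads $g^2/968\le g$, which is false for $g>968$, although all three conventions hold. The example also shows that the factor $3$ in (7) cannot be replaced by any function of the group size that tends to infinity.

### 3.2. The Three Conventions

In each example below, $\epsilon=\rho=L=1$, and we reach $\beta\ne\beta^*$ with $\bar\triangle=0$. This contradicts the first three printed bounds in the table.

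1. *Equal sizes and whole groups.* Take $H=I_{17}$ with groups $\{1\}$ and $\{2,\dots,17\}$, and let $\beta^*=(0.9,0,\dots,0)$. The output is $0$. With the single value $\mu=|G_0|^{-1/2}=1/4$, the weakness threshold is $1/\sqrt2<0.9$, so $\bar\triangle=0$. This is why Theorem 1 uses the weights $\mu_j$. The same computation, with one group of size $16$ and $F^*=\{1\}$, shows that $F^*$ must consist of whole groups.
2. *The size of $s$.* Take two singleton groups, $s=1$, $H=\begin{pmatrix}1&0.9\\0.9&1\end{pmatrix}$ and $\beta^*=(3,-3)$. Then $\nabla Q(0)=(-0.3,0.3)$, so the output is $0$. Both coefficients exceed $2\sqrt2$ in absolute value.
3. *The final iterate.* Take two singleton groups, $H=I_2$ and $\beta^*=(4,3)$. After one iteration $\beta=(4,0)$, and the missed coefficient exceeds $2\sqrt2$.

## 4. Discussion

The error bounds for Group-FoBa-OMP depend on three properties of its output: the gradient vanishes on the selected groups, the gradient is small on the other groups, and every selected group is large. Inequality (8) turns these directly into the estimation and selection bounds, and the objective bound takes one more line. The theorem therefore holds for any method whose output has these properties with the same thresholds. We do not claim that the constants in (5)–(7) are optimal.

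## References

1. Tropp, J. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory* **2004**, *50*, 2231–2242.
2. Lozano, A.; Świrszcz, G.; Abe, N. Group Orthogonal Matching Pursuit for variable selection and prediction. In *Advances in Neural Information Processing Systems*, 2009.
3. Zhang, T. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inf. Theory* **2011**, *57*, 4689–4708.
4. Jalali, A.; Johnson, C.; Ravikumar, P. On learning discrete graphical models using greedy methods. In *Advances in Neural Information Processing Systems*, 2011; arXiv:1107.3258.
5. Liu, J.; Fujimaki, R.; Ye, J. Forward-backward greedy algorithms for general convex smooth functions over a cardinality constraint. In *Proceedings of the International Conference on Machine Learning*, 2014; arXiv:1401.0086.
6. Qian, W.; Li, W.; Sogawa, Y.; Fujimaki, R.; Yang, X.; Liu, J. An interactive greedy approach to group sparsity in high dimensions. arXiv:1707.02963.
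7. Peng, Z.; Zheng, G.; Huang, W. Group Forward–Backward Orthogonal Matching Pursuit for general convex smooth functions. *Axioms* **2024**, *13*, 774.
8. Zhang, C.-H.; Zhang, T. A general theory of concave regularization for high dimensional sparse estimation problems. arXiv:1108.4988.
9. Loh, P.-L.; Wainwright, M.J. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. arXiv:1305.2436.
10. Yuan, X.-T.; Li, P.; Zhang, T. Gradient hard thresholding pursuit for sparsity-constrained optimization. arXiv:1311.5750.
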